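\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[pdftex]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem*{claim}{Claim}

\DeclareMathOperator{\GHZ}{GHZ}
\DeclareMathOperator{\rate}{rate}
\DeclareMathOperator{\rk}{rk}

\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}

\title{Entanglement distillation from networks of\\ W and Greenberger-Horne-Zeilinger shares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic SLOCC rate at which Greenberger-Horne-Zeilinger (GHZ) states shared by all parties can be distilled from any network whose links are W states, GHZ states or tight tripartite states. The rate is the minimum entropy of a cut, maximized over probability distributions on the supports of the links. This contains Strassen's theorem on tight tensors and the theorems of Vrana and Christandl on a single W state and on networks of GHZ states, and it covers every network of two- and three-qubit pure states. The main step is a min-cut theorem for GHZ and W shares subject to local constraints that satisfy a homogeneity condition.
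\end{abstract}

\section{Introduction}\label{sec:intro}

The number of GHZ states per copy that stochastic local operations and classical communication (SLOCC) can extract from a pure state is known in algebraic complexity theory as the logarithm of the asymptotic subrank. For more than three parties it has been computed only for special families of states. We begin with the notation needed to describe three of the known formulas. States are unnormalized complex tensors, there are $k\ge2$ parties, and logarithms are to base $2$. For $U\subseteq[k]=\{1,\ldots,k\}$, the state $\GHZ^U_d=\sum_{i=1}^d\ket{i\ldots i}_U$ is shared by the parties in $U$. We omit $U$ when $U=[k]$. A \emph{cut} is a nonempty proper subset of $[k]$.

\begin{defn}
We write $\psi\ge\phi$ if $\phi=(A_1\otimes\cdots\otimes A_k)\psi$ for some linear maps $A_j$. The SLOCC distillation rate of a nonzero state $\psi$ is
\begin{equation}
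\rate(\psi)=\lim_{N\to\infty}\frac1N\log\max\{d\mid\psi^{\otimes N}\ge\GHZ_d\}.
\end{equation}
\end{defn}

\begin{defn}
A tripartite state is tight if it has, in some product basis, a support $\Phi$ for which there are injective integer-valued maps $\alpha,\beta,\gamma$ with $\alpha(x_1)+\beta(x_2)+\gamma(x_3)=0$ for all $(x_1,x_2,x_3)\in\Phi$.
\end{defn}

Strassen \cite{Strassen91}, building on work of Coppersmith and Winograd \cite{CW}, proved that the rate of a tight state is the smallest of the three marginal entropies, maximized over distributions on $\Phi$. Vrana and Christandl \cite{VCW} showed that
\begin{equation}
W_k=\ket{10\ldots0}+\ket{01\ldots0}+\cdots+\ket{00\ldots1}
\end{equation}
has rate $h(1/k)$, where $h$ is the binary entropy. In \cite{VC} they considered GHZ states placed on the edges of a hypergraph, and found that the rate is the weight of a minimum cut.

These formulas reflect two different obstructions. In the first two, entropies take the place of log-ranks, but only single parties matter. In the third, every cut can matter, but all Schmidt spectra are flat. The proofs are also different. The one in \cite{VC} uses orthogonal representations of graphs \cite{LSS} and needs indices that range freely over intervals, which W states do not have. The others use hashing. Hashing was extended to tight tensors of higher order in \cite{CVZ}, and this gives the exact rate of some Dicke states \cite{CVZ,AVZ}, but the resulting bound is not a min-cut formula. Entropic upper bounds for higher-order tensors are studied in \cite{CVZuniversal,BCFLN}.

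We find the rate for a class of states in which both obstructions occur together.

\begin{defn}\label{def:network}
A network is a state $\psi=\bigotimes_{e\in E}\psi_e$, where $E$ is the edge set of a hypergraph on $[k]$ with multiple edges allowed, each edge has at least two vertices, and the link $\psi_e$ is shared by the vertices of $e$. Each link is of one of the three kinds below. We put $H_e(S)=0$ if the cut $S$ contains $e$ or is disjoint from it. Otherwise $H_e(S)$ is defined as follows.
\begin{enumerate}
\item If $\psi_e$ is a GHZ state with $d_e$ levels, then $H_e(S)=\log d_e$.
\item If $\psi_e$ is a W state and $P_e$ is a distribution on the vertices of $e$, then $H_e(S)=h(P_e(S\cap e))$.
\item If $\psi_e$ is a tight tripartite state and $P_e$ is a distribution on its tight support, then $H_e(S)$ is the entropy of the marginal of $P_e$ at the vertex that $S$ separates from the other two.
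\end{enumerate}
\end{defn}

Our main result is the following.

\begin{thm}\label{thm:main}
For every network $\psi$ of GHZ states, W states and tight tripartite states,
\begin{equation}\label{eq:main}
\rate(\psi)=\max_{(P_e)}\ \min_{\emptyset\ne S\subsetneq[k]}\ \sum_{e\in E}H_e(S).
\end{equation}
\end{thm}

That the rate is at most the right hand side, say $R$, follows by the method of types. Split $\psi^{\otimes N}$ according to the joint type on each link of the second or third kind. There are $N^{O(1)}$ summands, and each has Schmidt rank at most $2^{NR}$ across some cut. Thus $\psi^{\otimes N}$ is a sum of $N^{O(1)}2^{NR}$ tensors, each of which factorizes across some cut. The least number of terms in such a sum is the partition rank. It does not increase under SLOCC, and it equals $d$ for $\GHZ_d$ \cite{Naslund}.

The lower bound will be derived from a statement that allows each party to impose a joint constraint on its shares.

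\begin{defn}\label{def:constrained}
Consider a network of GHZ and W states. A configuration $x$ assigns a label $x_e\in[d_e]$ to each GHZ edge, and a vertex $x_e\in e$, the position of a particle, to each W edge. The boundary value $X_S(x)$ of a set $S\subseteq[k]$ records the labels of the GHZ edges that meet both $S$ and its complement, and which particles lie in $S$. We call $X_j=X_{\{j\}}$ the view of party $j$.

A nonempty set $\Sigma$ of configurations is locally constrained if it has the form $\{x\mid X_j(x)\in I_j\text{ for all }j\}$ for some sets $I_j$. It is homogeneous if, for every $S\subseteq[k]$, the number
\begin{equation}
n_S=\left|\{x'\in\Sigma\mid X_j(x')=X_j(x)\text{ for all }j\notin S\}\right|
\end{equation}
is the same for all $x\in\Sigma$.
\end{defn}

\begin{thm}\label{thm:homogeneous}
Let $\Sigma$ be locally constrained and homogeneous, and let
\begin{equation}
\psi=\sum_{x\in\Sigma}\psi_x\ket{X_1(x)}\cdots\ket{X_k(x)}
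\end{equation}
with arbitrary nonzero coefficients. Then
\begin{equation}\label{eq:homogeneous}
\rate(\psi)\ge\min_{\emptyset\ne S\subsetneq[k]}\log|X_S(\Sigma)|.
\end{equation}
If all coefficients are $1$, then $|X_S(\Sigma)|$ is the Schmidt rank across $S$ and equality holds.
\end{thm}

The proof has three ingredients. First, a state of this form becomes a GHZ state once every party has coherently learned $x$. This is the idea of communication for omniscience \cite{CN}, which was used for LOCC distillation in \cite{VCcomb,SW}. Second, a message that obeys a conservation law can be sent at a reduced price, by a degeneration with a square weight as in \cite{Strassen87,VC}. Our messages will be values of one linear hash function applied by several parties, as in \cite{KM,CW}. The third and main ingredient is a schedule for these messages. It recursively contracts sets of parties whose boundary has no entropy to spare, and it lets every party save at least the value of the minimum cut.

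\section{Proof of main result}\label{sec:proof}

A \emph{spectral point} is a nonnegative function $F$ on $k$-partite states that is monotone under $\ge$, additive under direct sums and multiplicative under tensor products, and that satisfies $F(\GHZ_d)=d$. We use two facts from Strassen's theory \cite{Strassen88} (see also \cite{CVZuniversal,WZ}). If $\psi$ has Schmidt rank at least $2$ across every cut, then
\begin{equation}\label{eq:duality}
\rate(\psi)=\min_F\log F(\psi).
\end{equation}
Also, $F$ is monotone under degeneration. In particular, suppose that each party gives integer weights to its basis vectors, and that every term of a state has nonnegative total weight. Then deleting the terms of positive weight does not increase $F$.

Fix a spectral point $F$ and put $f(U)=\log F(\GHZ_2^U)$. The function $f$ is nondecreasing, vanishes on singletons and has $f([k])=1$. Comparing powers of $d$ with powers of $2$ gives $F(\GHZ_d^U)=d^{f(U)}$.

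We will work with states $T=\sum_{x\in\Omega}t_x\ket{u_1(x)}\cdots\ket{u_k(x)}$, where $t_x\ne0$ and the records $u_1(x),\ldots,u_k(x)$ together determine $x$. Party $j$ \emph{knows} a function $z$ on $\Omega$ if $z$ is a function of $u_j$. To \emph{tell} $z$ to $j$ is to replace $u_j$ by $(u_j,z)$. The \emph{cost} of replacing $T$ by $T'$ is $\log F(T')-\log F(T)$.

\begin{thm}\label{thm:rules}
Let $z$ take values in an interval of $M$ integers, let $U\ne\emptyset$ and $j\notin U$.
\begin{enumerate}
\item[(i)] If all parties in $U$ know $z$, then telling it to $j$ costs at most
\[(f(U\cup\{j\})-f(U))\log M+\log k.\]
\item[(ii)] If $j$ knows $z$, and $z=\sum_{i\in U}z_i$ where $z_i$ is an integer known to $i$, then telling $z$ to all parties in $U$ costs at most $f(U)\log M$.
\item[(iii)] If some party knows $z$, then telling it to everyone costs at most $\log M$.
\end{enumerate}
\end{thm}

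For three parties, (i) is in essence the separation of blocks sharing a tensor factor that underlies the recent bound $9/4$ on the exponent of matrix multiplication \cite{OpenAI,Li,DLSW}. We include a proof in the form that we need.

\begin{proof}
For (iii), add $\GHZ_M$ with a label $y$ ranging over the interval, and let the party who knows $z$ project onto $y=z$. For (ii), add $\GHZ^U_M$ with label $y$ and use the weight
\begin{equation}
(y-z)^2=z^2+y^2-2\sum_{i\in U}yz_i.
\end{equation}
Each term on the right is known to some party, and the terms of weight zero are those with $y=z$.

For (i), assume that $0\le z<M$ and fix $i_0\in U$. Let $D_U$ be the sum of all basis states in which each $i\in U\setminus\{i_0\}$ holds some $y_i\in\{0,\ldots,M-1\}$ and $i_0$ holds their sum $y_{i_0}$. This is the tensor of multiplication of $|U|-1$ polynomials of degree less than $M$. Evaluation and Lagrange interpolation give $\GHZ^U_{kM}\ge D_U\ge\GHZ^U_M$. On $T\otimes D_{U\cup\{j\}}$ use the weight
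\begin{equation}
(y_j-z)^2=y_j^2+z^2-2zy_{i_0}+2\sum_{i\in U\setminus\{i_0\}}zy_i.
\end{equation}
This leaves the terms with $y_j=z$. After $i_0$ subtracts $z$ from its label, the state is $T'\otimes D_U$. Hence $F(T')M^{f(U)}\le F(T)(kM)^{f(U\cup\{j\})}$.
\end{proof}

A party can also discard all $x$ with a given record, at no positive cost. We will use this for \emph{decoding}, as follows. Suppose that a party knows a list that always contains the true value of some variable, and that it is told a hash of that value. It discards its record unless exactly one member of the list has the given hash. It then knows the variable, without any error, on the remaining set. If the list for $x$ has at most $K$ members and the hash is a uniformly random function with at least $NK$ values, then $x$ is discarded with probability at most $1/N$.

\medskip

Now let $\Sigma$ be as in Theorem \ref{thm:homogeneous}. We encode the view $X_j$ as a vector in $\mathbb{Z}^D$. For each W edge there is a coordinate, equal to $1$ if $x_e=j$ and to $0$ otherwise. For each GHZ edge and each pair $i<i'$ of its vertices there is a coordinate, equal to $x_e$ if $j=i$, to $-x_e$ if $j=i'$, and to $0$ otherwise. The boundary value of $S$ is then encoded by $X_S=\sum_{j\in S}X_j$, and $X_{[k]}$ is constant. The encoding has the following property.
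\begin{equation}\label{eq:graphic}
\parbox{0.85\textwidth}{For any $x,x'$, each coordinate of $X_j(x')-X_j(x)$ is either zero for all $j$, or nonzero for exactly two parties $j$, at which it takes opposite values.}
\end{equation}

For partitions we write $\cP\le\cQ$ if $\cP$ refines $\cQ$, and we denote the meet and join by $\wedge$ and $\vee$. Let $X_\cP=(X_C)_{C\in\cP}$.

\begin{defn}
A profile on a finite set $V$ is a function $\iota$ on its subsets that vanishes on sets of size at most one, and for which $\ell(\cP)=\sum_{C\in\cP}\iota(C)$ is nondecreasing and supermodular on the partitions of $V$:
\begin{equation}
\ell(\cP)+\ell(\cQ)\le\ell(\cP\wedge\cQ)+\ell(\cP\vee\cQ).
\end{equation}
Its cut function is $c(S)=\iota(V)-\iota(S)-\iota(V\setminus S)\ge0$. An element $o$ determines a set $C\subseteq V\setminus\{o\}$ if $\iota(V\setminus\{o\})=\iota(C)+\iota(V\setminus(C\cup\{o\}))$.
\end{defn}

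Monotonicity of $\ell$ means that $\iota$ is superadditive on disjoint sets.

The function $\iota(S)=\log n_S$ is a profile on $[k]$. Indeed, $X_\cP(x')=X_\cP(x)$ holds exactly when every GHZ edge whose label changes lies inside a block, and every particle stays in its block. Changes inside one block affect only the views in that block. Since the constraints are local, such changes can be made independently in different blocks. Therefore
\begin{equation}\label{eq:fibres}
\text{every fibre of $X_\cP$ on $\Sigma$ has }\prod_{C\in\cP}n_C=2^{\ell(\cP)}\text{ elements.}
\end{equation}
So $\ell(\cP)$ is the conditional entropy of a uniform $x\in\Sigma$ given $X_\cP$, and it is nondecreasing. The pair $(X_\cP,X_\cQ)$ determines $X_{\cP\wedge\cQ}$, while $X_{\cP\vee\cQ}$ is a function of either member of the pair. Supermodularity now follows from the submodularity of entropy. By \eqref{eq:fibres}, $c(S)=\log|X_S(\Sigma)|$. The flattening of $\psi$ across $S$ is block diagonal with one nonzero block for each boundary value, and these blocks have rank one if all coefficients are $1$. Thus the last sentence of Theorem \ref{thm:homogeneous} follows from \eqref{eq:homogeneous}.

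We next define the effect on a profile of letting each member of a set $A\subseteq V$ announce $\rho$ bits of a common hash function. The definition will be justified in Theorem \ref{thm:lists}. Let $\Lambda_\cR\subseteq\mathbb{R}^V$ be the space of vectors that are constant on the blocks of $\cR$, and put
\begin{equation}
\rk_A(\cR)=|A|-|\{C\in\cR\mid C\subseteq A\}|=|A|-\dim(\Lambda_\cR\cap\mathbb{R}^A).
\end{equation}
This function is nondecreasing. It is submodular, because $\Lambda_{\cP\vee\cQ}=\Lambda_\cP\cap\Lambda_\cQ$ and $\Lambda_{\cP\wedge\cQ}\supseteq\Lambda_\cP+\Lambda_\cQ$. For $\rho\ge0$ set
\begin{equation}\label{eq:update}
\Gamma(\cR)=\ell(\cR)-\rho\rk_A(\cR),\qquad\ell_\rho(\cP)=\max_{\cR\le\cP}\Gamma(\cR).
\end{equation}
The function $\Gamma$ is supermodular, and it is a sum over blocks to which singletons contribute zero. Hence $\ell_\rho(\cP)=\sum_{C\in\cP}\iota_\rho(C)$, where $\iota_\rho(C)$ is a maximum over the partitions of $C$. Taking the meet and join of two maximizers shows that $\ell_\rho$ is supermodular, so $\iota_\rho$ is again a profile. Since $\rk_A$ is nondecreasing, $(\iota_\rho)_\epsilon=\iota_{\rho+\epsilon}$.

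For $A\subsetneq B$, we call the update \emph{silent in $B$} if $\iota_\rho(B)=\iota(B)-\rho|A|$. Informally, the announcements then reveal nothing about the boundary value of $B$. In this case
\begin{equation}\label{eq:silent}
\iota_\rho(T)=\begin{cases}\iota(T)-\rho|A|&\text{if }T\supseteq B,\\ \iota(T)&\text{if }T\cap B=\emptyset.\end{cases}
\end{equation}
The second line follows from superadditivity. For the first, let $\widehat T$ be the partition consisting of $T$ and singletons. Silence says that $\Gamma(\cR\wedge\widehat B)\le\Gamma(\widehat B)$ for every $\cR$. By supermodularity, every $\cR\le\widehat T$ therefore satisfies
\begin{equation}
\Gamma(\cR)\le\Gamma(\cR\vee\widehat B)\le\iota(T)-\rho|A|=\Gamma(\widehat T).
\end{equation}
It follows from \eqref{eq:silent} that an update that is silent in $B$ is silent in every larger set. Moreover, if $S$ contains $B$ or is disjoint from it, then the update preserves $c(S)$. It also preserves the property that such an $S$ is determined by a given $o\notin B$.

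\medskip

We describe the schedule as a one-player game. A position consists of a partition $V$ of $[k]$ into \emph{groups}, together with a profile on the set $V$. Each group has a leader and is either live or retired. Each retired group has a live group as its \emph{guardian}. Initially every party forms its own live group. There are three moves.
\begin{description}
\item[Round.] Choose a nonempty set $A$ of live groups, none of them a guardian, and $\rho>0$ such that the update \eqref{eq:update} is silent in $V$. Perform the update. The leaders of the groups in $A$ are called active, and each scores $\rho$.
\item[Retirement.] A live group $a$ that is not a guardian and is determined by another live group $o$ retires with guardian $o$. Its leader scores $c(\{a\})$.
\item[Merger.] Let $B$ consist of a live group $b$ and all the groups that it guards. If $\iota(B)=0$, replace $B$ by one live group, led by the leader of $b$, and restrict the profile to unions of the new groups.
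\end{description}

\begin{thm}\label{thm:game}
Suppose that initially $c(S)\ge R$ for every cut $S$. Then there is a finite play, ending with a single group, in which every party but one retires as a leader with total score at least $R$. Moreover, the leaders that are active in any round retire before all other leaders that are live in that round.
\end{thm}

\begin{proof}
We prove a local statement. After a merger inside a set of groups, we keep the same name for that set.

\begin{claim}
Let $B$ be a set of live groups, none of them a guardian. Let $b\in B$ and $A=B\setminus\{b\}$, and let $r,t$ be real numbers with
\begin{equation}\label{eq:demands}
c(S)\ge r\quad(\emptyset\ne S\subseteq A),\qquad c(S)\ge t\quad(b\in S\subseteq B).
\end{equation}
Assume that either {\rm(I)} $c(B)=t$, or {\rm(II)} $c(B)>t$ and $B$ is determined by a live group $o\notin B$. Then there is a finite sequence of moves with the following properties.
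\begin{itemize}
\item All rounds are silent in $B$ and all mergers take place inside $B$.
\item The leaders that retire are exactly those of the groups in $A$, and each scores at least $r$ during the sequence. The active leaders of each round retire during the sequence, before the other live leaders.
\item At the end $\iota(B)=0$, and the group containing $b$ has cut value at least $t$. In case {\rm(I)} this group is all of $B$. In case {\rm(II)} all other groups in $B$ have guardian $o$.
\end{itemize}
\end{claim}

The theorem is the case $B=V$, $r=R$, $t=0$. We prove the claim for $(B,b,r,t)$ by induction on $|B|$. For $|B|=1$ no move is needed.

Let $|B|\ge2$. Take the largest $\rho\ge0$ for which the update with active set $A$ is silent in $B$ and leaves \eqref{eq:demands} true with $r-\rho$ in place of $r$. The set of such $\rho$ is closed, contains $0$ and is bounded by $\iota(B)/|A|$, so the largest one exists. Play this round if $\rho>0$, and replace $r$ by $r-\rho$. The hypotheses of the claim still hold. We show that now at least one of the following is true.
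\begin{enumerate}
\item $c(S)=r$ for some $S\subseteq A$ with $|S|\ge2$.
\item $c(S)=t$ for some $S$ with $\{b\}\subsetneq S\subsetneq B$.
\item $\iota(B)=\iota(C)+\iota(B\setminus C)$ for some nonempty $C\subseteq A$.
\end{enumerate}
Suppose that all three fail, and consider a further update by a small $\epsilon>0$. In the maximum defining $\iota_\epsilon(T)$, only those partitions of $T$ matter whose values of $\iota$ add up to $\iota(T)$. If such a partition has a block $C$, then $\iota(T)=\iota(C)+\iota(T\setminus C)$ by superadditivity. Therefore
\begin{equation}\label{eq:derivative}
\iota_\epsilon(T)=\iota(T)-\epsilon|T\cap A|
\end{equation}
unless $\iota(T)=\iota(C)+\iota(T\setminus C)$ for some nonempty $C\subseteq T\cap A$. Since 3 fails, the update is silent in $B$, and it does not change $c(B)$.

Strict inequalities in \eqref{eq:demands} survive by continuity. Since 1 and 2 fail, a proper subset of $B$ with equality in \eqref{eq:demands} is a singleton $\{v\}$. Suppose that this $v$ determines a nonempty set $C\subseteq A\setminus\{v\}$. Then
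\begin{equation}
c(C\cup\{v\})=c(\{v\})-\bigl(\iota(C\cup\{v\})-\iota(C)\bigr)\le c(\{v\}).
\end{equation}
By \eqref{eq:demands}, equality holds. For $v\in A$ this gives 1. For $v=b$ it gives 2 if $C\ne A$, and 3 if $C=A$. So there is no such $C$, and \eqref{eq:derivative} applies to $T=V\setminus\{v\}$. As $\iota(V)$ drops by $\epsilon|A|$, the value $c(\{v\})$ drops by $\epsilon$ if $v\in A$ and is unchanged if $v=b$. Thus $\rho+\epsilon$ was also admissible, a contradiction.

If 1 holds, apply the claim to $(S,a,r,r)$ for any $a\in S$. If 2 holds, apply it to $(S,b,r,t)$. Both are instances of case (I), so $S$ becomes one group. By \eqref{eq:silent}, the hypotheses for $(B,b,r,t)$ remain true. Now $B$ has fewer groups, and a second use of the induction hypothesis finishes the argument.

It remains to treat 3 when 1 and 2 fail. In case (I) we have
\begin{equation}
c(B\setminus C)=c(B)-\bigl(\iota(C\cup(V\setminus B))-\iota(C)-\iota(V\setminus B)\bigr)\le t.
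\end{equation}
Again equality holds. Since 2 fails, $C=A$, and the vanishing of the bracket says that $b$ determines $C$. We then put $o=b$. In case (II), condition 3 and superadditivity show that $o$ determines both $C$ and $B\setminus C$.

In both cases, choose $a\in C$ and apply the claim to $(C,a,r,r)$, with this $o$ if $c(C)>r$. Afterwards $\iota(C)=0$ and $o$ still determines $C$. Hence $o$ determines the group containing $a$, whose cut value is at least $r$. Retire that group with guardian $o$. Every group in $C$ now has guardian $o$, and by \eqref{eq:silent} the equality in 3 still holds.

In case (I) this means that $\iota(B)=0$, and we merge $B$. The new group has cut value $t$. In case (II) we apply the claim to $(B\setminus C,b,r,t)$, whose hypotheses were preserved by \eqref{eq:silent}. At the end $\iota(B)=\iota(C)+\iota(B\setminus C)=0$.

The first round had active set $A$, and exactly its leaders have retired. The condition on the order of retirement holds for the later rounds by induction.
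\end{proof}

Fix such a play for the profile of $\Sigma$. From now on, implied constants may depend on $\Sigma$ and the play, but not on $N$. For $x\in\Sigma^N$ we regard $X_S(x)$ as a vector in $\mathbb{Z}^{DN}$. For each round $(A,\rho)$ choose an independent uniform vector $\xi\in[M]^{DN}$, where $M=\lceil2^{\rho N}\rceil$. The \emph{transcript} of $x$ at a given position consists of the integers $\langle\xi,X_a(x)\rangle$, $a\in A$, from all earlier rounds. For a partition $\cQ$ of the current set of groups, let $L_\cQ(x)$ be the set of all $x'\in\Sigma^N$ that have the same transcript and the same value of $X_\cQ$ as $x$.

\begin{thm}\label{thm:lists}
For each $x\in\Sigma^N$, with probability $1-O(1/N)$, the following bounds hold at every position of the play and for all $\cP\le\cQ$:
\begin{align}
|L_\cQ(x)|&\le N^{O(1)}2^{N\ell(\cQ)},\label{eq:full}\\
|X_\cP(L_\cQ(x))|&\le N^{O(1)}2^{N(\ell(\cQ)-\ell(\cP))}.\label{eq:partial}
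\end{align}
\end{thm}

\begin{proof}
Initially both bounds follow from \eqref{eq:fibres}. A retirement changes nothing, and a merger only reduces the set of partitions considered. So assume the bounds before a round $(A,\rho)$, and condition on the earlier random choices.

For $x'$ with the same transcript as $x$, put $\delta_v=X_v(x')-X_v(x)$ for $v\in V$. Property \eqref{eq:graphic} holds for groups as well as for parties. Join two groups if some coordinate of $\delta$ is nonzero at both, and let $\cR(x')$ be the partition into connected components. Then
\begin{equation}\label{eq:relations}
\sum_{v\in V}\lambda_v\delta_v=0\quad\Longleftrightarrow\quad\lambda\in\Lambda_{\cR(x')}.
\end{equation}
In particular, $x'\in L_\cQ(x)$ if and only if $\cR(x')\le\cQ$. We fix $\cR\le\cQ$ and bound the contribution of those $x'$ with $\cR(x')=\cR$. We use that $\xi$ satisfies a linear system of rank $s$ with probability at most $M^{-s}$.

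There are at most $N^{O(1)}2^{N\ell(\cR)}$ such $x'$. By \eqref{eq:relations}, the vectors $(\delta_a)_{a\in A}$ have rank $\rk_A(\cR)$. The expected number that keep the same transcript as $x$ is therefore at most $N^{O(1)}2^{N\Gamma(\cR)}$, and $\Gamma(\cR)\le\ell_\rho(\cQ)$.

For \eqref{eq:partial}, choose $\cP^*\le\cP$ with $\Gamma(\cP^*)=\ell_\rho(\cP)$, and put $\cM=\cR\wedge\cP^*$. Since $X_\cM$ determines $X_\cP$, it is enough to count values of $X_\cM$. Before the round, the $x'$ under consideration give at most $N^{O(1)}2^{N(\ell(\cR)-\ell(\cM))}$ of them. A value can remain only if
\begin{equation}
\langle\xi,X_C(x')-X_C(x)\rangle=0\quad\text{for all }C\in\cM\text{ with }C\subseteq A.
\end{equation}
This system depends only on the value $X_\cM(x')$. By \eqref{eq:relations}, its rank is
\begin{equation}
\dim(\Lambda_\cM\cap\mathbb{R}^A)-\dim(\Lambda_\cR\cap\mathbb{R}^A)=\rk_A(\cR)-\rk_A(\cM).
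\end{equation}
The expected number of remaining values is thus at most $N^{O(1)}2^{N(\Gamma(\cR)-\Gamma(\cM))}$. Supermodularity and $\cR\vee\cP^*\le\cQ$ give
\begin{equation}
\Gamma(\cR)-\Gamma(\cM)\le\Gamma(\cR\vee\cP^*)-\Gamma(\cP^*)\le\ell_\rho(\cQ)-\ell_\rho(\cP).
\end{equation}
Now sum over $\cR$ and apply Markov's inequality with a factor $N$. The numbers of partitions and of rounds do not depend on $N$, so a union bound completes the proof.
\end{proof}

We can now turn the play into a protocol and add up its cost.

\begin{proof}[Proof of Theorem \ref{thm:homogeneous}]
Let $R$ be the right hand side of \eqref{eq:homogeneous}. We show that $\log F(\psi)\ge R$ for every spectral point. This suffices by \eqref{eq:duality}, since for $R>0$ all Schmidt ranks are at least $2$, and for $R=0$ the theorem is trivial.

Rename the parties so that they retire in the order $k,k-1,\ldots,2$. At each position the live leaders are $1,\ldots,m$ for some $m$, and the active leaders of a round form a final segment of $2,\ldots,m$. Put $\Delta_j=f([j])-f([j-1])$ for $j\ge2$. These numbers are nonnegative and add up to $1$.

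Start with $\psi^{\otimes N}$. We maintain the following on the set of $x$ that have not been discarded: every live leader knows the transcript, the boundary value of its own group, and the boundary value of each group that its group guards.

Consider a round $(A,\rho)$. Its active leaders speak in decreasing order. Let $j$ lead the group $a\in A$. The integer $z=\langle\xi,X_a\rangle$ lies in an interval of length $O(N2^{\rho N})$, and
\begin{equation}
z=\langle\xi,X_{[k]}\rangle-\sum_{v\in V\setminus\{a\}}\langle\xi,X_v\rangle.
\end{equation}
The first term is constant, and each of the others is known to a party in $[j-1]$. This is clear for a live group with a smaller leader. A live group with a larger leader has already announced its term. The guardian of a retired group is not active, so its leader is smaller than $j$. We can therefore tell $z$ to $[j-1]$ by Theorem \ref{thm:rules}(ii), and then to $j+1,\ldots,m$ in turn by (i). The cost is at most
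\begin{equation}\label{eq:roundcost}
\rho N\sum_{\substack{2\le i\le m\\ i\ne j}}\Delta_i+O(\log N).
\end{equation}

Next, suppose that $a$ retires with guardian $o$. Apply \eqref{eq:partial} with $\cQ=\{\{o\},V\setminus\{o\}\}$, and with $\cP$ obtained from $\cQ$ by splitting off $a$. Since $\ell(\cP)=\ell(\cQ)$, the leader of $o$ has, with high probability, a list of $N^{O(1)}$ candidates for $X_a$. The leader of $a$ sends a random hash of $O(\log N)$ bits by (iii), and the leader of $o$ decodes. A merger needs no communication, since the leader already knows every summand of the new boundary value. Decoding never gives a wrong value on a remaining $x$, so the hypotheses of Theorem \ref{thm:rules} hold exactly at every step.

When the play ends there is one group and $\ell=0$. By \eqref{eq:full}, party $1$ has with high probability only $N^{O(1)}$ candidates for $x$. It decodes $x$ after every other party has sent a random hash of its view, again of $O(\log N)$ bits.

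Finally, parties $j=2,\ldots,k$ learn $x$ in turn. Let $a$ be the group led by $j$ at its retirement, and let $\eta_j$ and $c_j$ be the values of $\iota(V)$ and $c(\{a\})$ at that moment. Party $j$ knows $X_a$ and the transcript up to that moment. By \eqref{eq:full}, it has with high probability at most $N^{O(1)}2^{N(\eta_j-c_j)}$ candidates for $x$. The parties in $[j-1]$ already know $x$. They tell $j$ a random hash of it by (i), at cost at most
\begin{equation}\label{eq:finalcost}
N\Delta_j(\eta_j-c_j)+O(\log N),
\end{equation}
and $j$ decodes.

Every round lowers $\iota(V)$ by $\rho|A|$. So the sum of $\rho|A|$ over the rounds before the retirement of $j$ is $\log|\Sigma|-\eta_j$. Let $\sigma_j$ be the sum of $\rho$ over the rounds in which $j$ is active. The total coefficient of $N\Delta_j$ in \eqref{eq:roundcost} and \eqref{eq:finalcost} is
\begin{equation}
(\log|\Sigma|-\eta_j-\sigma_j)+(\eta_j-c_j)=\log|\Sigma|-(\sigma_j+c_j)\le\log|\Sigma|-R,
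\end{equation}
because $\sigma_j+c_j$ is the score of $j$. The whole protocol therefore costs at most $N(\log|\Sigma|-R)+O(\log N)$.

Each $x$ is discarded with probability $O(1/N)$. For large $N$ we can thus fix the random choices so that at least half of $\Sigma^N$ remains. Every party knows $x$, so the final state is equivalent to a GHZ state with at least $|\Sigma|^N/2$ levels. It follows that $N\log F(\psi)\ge NR-O(\log N)$, and we let $N\to\infty$.
\end{proof}

To include tight links, we replace each of them by GHZ states with the same three marginal entropies.

\begin{thm}\label{thm:tight}
Let $\phi$ be a tight state of the parties $a,b,c$. Let $P$ be a rational distribution on its tight support $\Phi$, with marginal entropies $H_a\ge H_b\ge H_c$. Then
\begin{multline}\label{eq:tight}
\log F(\phi)\ge(H_b+H_c-H_a)f(\{a,b,c\})\\
+(H_a-H_c)f(\{a,b\})+(H_a-H_b)f(\{a,c\}).
\end{multline}
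\end{thm}

\begin{proof}
Let $NP$ be integral. Each party $i$ projects onto the type class $T_i$ of its marginal, for which $\log|T_i|=NH_i+O(\log N)$. Let $\Omega\subseteq\Phi^N$ be the remaining support. By permutation symmetry, the string held by $i$ is consistent with exactly $|\Omega|/|T_i|$ members of $\Omega$. Any two of the three strings determine the third.

Choose $\xi\in[M]^N$ uniformly, with $M=N|\Omega|/|T_a|$. Party $c$ knows
\begin{equation}
\langle\xi,\gamma(x_c)\rangle=-\langle\xi,\alpha(x_a)\rangle-\langle\xi,\beta(x_b)\rangle
\end{equation}
and tells it to $a$ and $b$ by Theorem \ref{thm:rules}(ii). A wrong candidate of $a$ or of $b$ has a different string $x_c$, so it fits with probability at most $1/M$. Thus, with probability $1-O(1/N)$, party $a$ decodes $x$ and party $b$ is left with at most $N^{O(1)}2^{N(H_a-H_b)}$ candidates. Now $a$ and $c$ both know $x_c$. They tell $b$ a random hash of it by (i), and $b$ decodes. Then $a$ and $b$ tell $c$ a random hash of $x$, and $c$ decodes. Up to $O(\log N)$, the cost is at most
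\begin{multline}
f(\{a,b\})(\log|\Omega|-NH_a)+\bigl(f(\{a,b,c\})-f(\{a,c\})\bigr)N(H_a-H_b)\\
+\bigl(f(\{a,b,c\})-f(\{a,b\})\bigr)(\log|\Omega|-NH_c).
\end{multline}
For suitable random choices, the result is a GHZ state of $a,b,c$ with at least $|\Omega|/2$ levels. Subtracting the cost from $f(\{a,b,c\})\log|\Omega|$, dividing by $N$ and letting $N\to\infty$ gives \eqref{eq:tight}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound was shown in Section \ref{sec:intro}. For the lower bound, by continuity it is enough to consider rational distributions $P_e$ with $R=\min_S\sum_eH_e(S)>0$. Then $\psi$ has Schmidt rank at least $2$ across every cut. Let all $NP_e$ be integral.

For a tight link, the three coefficients in \eqref{eq:tight} are nonnegative, because $H_a\le H_b+H_c$. Replace the $N$ copies of the link by three GHZ states, on the three sets in \eqref{eq:tight}, using $\lfloor2^{Nw}\rfloor$ levels for the coefficient $w$. By Theorem \ref{thm:tight} this does not increase $F$. Together, these states have log-rank $NH_e(S)-O(1)$ across each cut $S$. For a W link, let each party $j\in e$ project onto the subspace in which it holds exactly $NP_e(j)$ of the $N$ particles.

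The support $\Sigma$ of the resulting state is locally constrained. It is also homogeneous. Indeed, permutations of the $N$ copies of each W link and of the labels of each GHZ edge act transitively on $\Sigma$ and preserve equality of views. A W link contributes the factor $\binom{N}{NP_e(S\cap e)}$ to $|X_S(\Sigma)|$, so
\begin{equation}
\log|X_S(\Sigma)|=N\sum_{e\in E}H_e(S)-O(\log N).
\end{equation}
The proof of Theorem \ref{thm:homogeneous}, applied to this $\Sigma$, gives $N\log F(\psi)\ge NR-O(\log N)$. Hence $\log F(\psi)\ge R$ for every $F$, and \eqref{eq:duality} completes the proof.
\end{proof}

\section{Discussion}

With a single link, Theorem \ref{thm:main} gives the formulas of \cite{Strassen91} and \cite{VCW}. With GHZ links only, it gives the theorem of \cite{VC}, by a proof that does not use orthogonal representations. Every pure state of three qubits is SLOCC equivalent to a product state, an EPR pair, $W_3$ or a GHZ state \cite{DVC}. The theorem therefore determines the rate of every product of bipartite pure states and three-qubit pure states, however they are placed among the parties. Our upper bound was a bound on the partition rank, so the asymptotic subrank and the asymptotic partition rank agree on all networks in the sense of Definition \ref{def:network}.

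For a first example, put $W_l$ on each edge of an $l$-uniform hypergraph with edge-connectivity $\lambda$. With uniform distributions, every edge that crosses a cut contributes at least $h(1/l)$, so the rate is at least $\lambda h(1/l)$. If the hypergraph is also $\lambda$-regular, then averaging over the one-vertex cuts and using the concavity of $h$ shows that this is the exact rate. For the complete $l$-uniform hypergraph on $[k]$ we obtain
\begin{equation}
\binom{k-1}{l-1}h\left(\frac1l\right).
\end{equation}

In the next example, neither the ranks nor the one-party entropies give the answer. Let six parties share three copies of $W_6$, and let each of the pairs $12$, $34$ and $56$ also share an EPR pair. The minimum log-rank is $3$. With uniform distributions, a single party has entropy $3h(1/6)+1\approx2.95$, and the minimum cuts are those that split off one of the three pairs. Averaging over these three cuts shows that the uniform distributions are optimal. The rate is thus $3h(1/3)=\log(27/4)\approx2.75$.

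Theorem \ref{thm:homogeneous} also applies to states outside Definition \ref{def:network}. Take $l$ parallel W edges on $l$ parties and require each party to hold exactly one particle. This gives the support of the totally antisymmetric state, whose Schmidt ranks are the numbers of boundary values. It follows that any product of GHZ states and such antisymmetric states has rate equal to its minimum log-rank. The same is true of the uniform superposition over $\Sigma$ when all edges are GHZ edges labelled by elements of finite groups, and each party requires its labels to lie in a subgroup of the product of these groups. In that case $\Sigma$ is a group, and $n_S$ is the size of a coset of a fixed subgroup.

Two features of our states were essential. Property \eqref{eq:graphic} ensures that the linear relations among the hash values are described by partitions. Homogeneity gives the initial case of \eqref{eq:partial}, which lets a party decode a part of the configuration without any error. We do not know whether the entropic min-cut formula extends to networks of general Dicke states, for which these properties are not available.

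Finally, our results concern stochastic transformations whose target is shared by all parties, and we make no claim about the success probability. For LOCC with vanishing error, the rate of GHZ networks has recently been determined, and it can be smaller than the minimum cut \cite{Sun}; see also \cite{SE,IRT}. We leave the LOCC rate of networks of W states open.

\begin{thebibliography}{99}

\bibitem{AVZ} S. Arunachalam, P. Vrana and J. Zuiddam, The asymptotic induced matching number of hypergraphs: balanced binary strings, \emph{Electron. J. Combin.} 27 (2020).

\bibitem{BCFLN} A. Botero, M. Christandl, T. C. Fraser, I. Leigh and H. Nieuwboer, On quantum functionals for higher-order tensors, arXiv:2604.18283.

\bibitem{CVZ} M. Christandl, P. Vrana and J. Zuiddam, Asymptotic tensor rank of graph tensors: beyond matrix multiplication, \emph{Comput. Complexity} 28 (2019), 57--111.

\bibitem{CVZuniversal} M. Christandl, P. Vrana and J. Zuiddam, Universal points in the asymptotic spectrum of tensors, \emph{J. Amer. Math. Soc.} 36 (2023), 31--79.

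\bibitem{CW} D. Coppersmith and S. Winograd, Matrix multiplication via arithmetic progressions, \emph{J. Symbolic Comput.} 9 (1990), 251--280.

\bibitem{CN} I. Csisz\'ar and P. Narayan, Secrecy capacities for multiple terminals, \emph{IEEE Trans. Inf. Theory} 50 (2004), 3047--3061.

\bibitem{DLSW} M. L. Do\u{g}an, V. Lysikov, K. Sakabe and M. Walter, Tensor value and the 9/4 bound for matrix multiplication, arXiv:2611.09716.

\bibitem{DVC} W. D\"ur, G. Vidal and J. I. Cirac, Three qubits can be entangled in two inequivalent ways, \emph{Phys. Rev. A} 62 (2000), 062314.

\bibitem{IRT} M. Ishihara, W. Roga and M. Takeoka, Fundamental limits of multipartite entanglement and common key distribution in quantum networks, arXiv:2611.38674.

\bibitem{KM} J. K\"orner and K. Marton, How to encode the modulo-two sum of binary sources, \emph{IEEE Trans. Inf. Theory} 25 (1979), 219--221.

\bibitem{Li} B. Li, Semidirect sums of tensors and the matrix multiplication exponent, arXiv:2611.04175.

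\bibitem{LSS} L. Lov\'asz, M. Saks and A. Schrijver, Orthogonal representations and connectivity of graphs, \emph{Linear Algebra Appl.} 114/115 (1989), 439--454; correction, 313 (2000), 101--105.

\bibitem{Naslund} E. Naslund, The partition rank of a tensor and $k$-right corners in $\mathbb{F}_q^n$, \emph{J. Combin. Theory Ser. A} 174 (2020), 105190.

\bibitem{OpenAI} OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint (2026), \texttt{github.com/openai/math}.

\bibitem{SW} F. Salek and A. Winter, New protocols for conference key and multipartite entanglement distillation, arXiv:2308.01134.

\bibitem{SE} S. Shekhar and D. Elkouss, An entanglement monotone for GHZ distillation, arXiv:2611.37558.

\bibitem{Strassen87} V. Strassen, Relative bilinear complexity and matrix multiplication, \emph{J. Reine Angew. Math.} 375/376 (1987), 406--443.

\bibitem{Strassen88} V. Strassen, The asymptotic spectrum of tensors, \emph{J. Reine Angew. Math.} 384 (1988), 102--152.

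\bibitem{Strassen91} V. Strassen, Degeneration and complexity of bilinear maps: some asymptotic spectra, \emph{J. Reine Angew. Math.} 413 (1991), 127--180.

\bibitem{Sun} H. Sun, The capacity of conference key agreement over GHZ networks, arXiv:2611.32886.

\bibitem{VCW} P. Vrana and M. Christandl, Asymptotic entanglement transformation between W and GHZ states, \emph{J. Math. Phys.} 56 (2015), 022204.

\bibitem{VC} P. Vrana and M. Christandl, Entanglement distillation from Greenberger-Horne-Zeilinger shares, \emph{Commun. Math. Phys.} 352 (2017), 621--627.

\bibitem{VCcomb} P. Vrana and M. Christandl, Distillation of Greenberger-Horne-Zeilinger states by combinatorial methods, arXiv:1805.09096.

\bibitem{WZ} A. Wigderson and J. Zuiddam, Asymptotic spectra: theory, applications and extensions, manuscript (2022).

\end{thebibliography}

\end{document}
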